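# Polyhedral Acyclicity Constraints with Partial Ordering Information: The Trade-off between Size and Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear inequalities are a convenient device for imposing acyclicity in structural discovery. The Structural Vector Autoregression estimator of Lin, Lei and Michailidis (2023) uses about $p^3$ of them for $p$ variables, and these cut off every directed cycle with margin one. The classical alternative of quadratic size has a margin of order $1/p$. This paper determines the trade-off between size and margin, up to factors polylogarithmic in $p$, for linear systems with continuous auxiliary variables that admit every directed acyclic graph. Up to such factors, $p^2+\delta^2p^3$ inequalities are necessary and sufficient for margin $\delta\in(0,1]$. Under a partial ordering into sets of sizes $n_1,\dots,n_Q$, the count becomes $p^2+\delta^2\sum_q n_q^3$. Hence the cubic system is nearly optimal for its margin, whereas $O(p^2\log p)$ inequalities already give margin $p^{-1/2}/\log^4p$. The upper bound is a probabilistic construction. The lower bound is unconditional and assumes nothing about symmetry or coefficients.

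*Keywords:* Directed Acyclic Graphs, Extended Formulations, Nonnegative Rank, Routing Networks

## 1 Introduction

Structural equation models, static or dynamic, are commonly identified by requiring their contemporaneous relationships to form a directed acyclic graph (DAG). An optimization-based estimator must express this combinatorial requirement in a form that a solver can handle. Yuan et al. (2019) do so with $p^3-p^2$ polyhedral constraints. Lin, Lei and Michailidis (2023) build their Structural Vector Autoregression (SVAR) estimator on the same constraints. Their algorithm keeps a slack variable and a multiplier for each constraint, so its state is cubic in $p$, although the structural parameter has only $p^2$ entries.

The algorithm applies the constraints to fractional surrogates of the edge indicators. It therefore matters by how much a system excludes a cycle, a quantity we call its *margin*. The algorithm also accepts a partial ordering of the variables, which rules out some cycles in advance.

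In this work, we ask how many inequalities a given margin requires, and how many of them a partial ordering can save.

### 1.1 Related work

Two strands of the literature bear on this question. Formal definitions follow in Section 2.

**Formulations of acyclicity.** The directed cycle inequalities (Grötschel et al., 1985) have margin one but are exponentially many. The cubic system of Yuan et al. (2019) implies all of them. The node potentials of Miller, Tucker and Zemlin (1960), henceforth MTZ, need $O(p^2)$ inequalities and give a margin of order $1/p$. Manzour et al. (2019) propose a compact layered formulation for DAG learning and compare it with stronger and larger ones. A direct interpolation between MTZ and the cubic system, recalled in Section 2, attains margin $\delta$ with $O(p^2+\delta p^3)$ inequalities. We know of no smaller earlier construction.

**Lower bounds on size.** Yannakakis (1991) related the size of a formulation to nonnegative factorizations of its slack matrix, and Braun et al. (2015) developed this relation for relaxations. Hrubeš (2020) connected the nonnegative rank of matrices shifted by a small margin to circuit size. In the range between quadratic and cubic size, the closest results concern the spanning tree polytope of $K_n$. Pokutta (2026) proves a cubic bound for symmetric formulations, and Pelleriti and Pokutta (2026) prove $\Omega(n^3/\log^7 n)$ for all exact formulations. Here the projected polytope is not prescribed, and the object of study is the dependence on the margin.

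**Contribution.** We show that the least size of a linear formulation that admits all DAGs on $p$ nodes and has margin $\delta$ lies between

$$
\Omega\big(p^2+\delta^2p^3/\log^7p\big)\qquad\text{and}\qquad O\big(p^2\log p+\delta^2p^3\log^9p\big).
$$

The construction improves the MTZ margin by a factor of nearly $\sqrt p$, at a logarithmic cost in size. The lower bound shows that this exponent is optimal, and that no formulation with $O(p^{3-\epsilon})$ inequalities, for fixed $\epsilon>0$, retains a constant margin. The lower bound extends to arbitrary zero restrictions, and the two bounds match up to polylogarithmic factors for every partial ordering.

Section 2 sets up the problem. Sections 3 and 4 give the construction and the lower bound, and Section 5 treats prior information. The supporting lemmas are proved in the appendices.

## 2 Problem Statement

Let $V$ be a set of $p\ge2$ nodes, and let $E$ be the set of *permitted* edges, which are ordered pairs of distinct nodes. Write $E_p$ for the set of all such pairs, and $[n]:=\{1,\dots,n\}$. The coordinate $x_{ij}$ of $x\in\mathbb R^E$ refers to the edge $i\to j$. Logarithms are to base 2 unless indicated otherwise, and all implied constants are absolute.

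**Definition 1.** A *formulation* on $E$ is a finite system of linear equations and weak inequalities, in $x$ and any number of real auxiliary variables, whose projection $\mathcal K$ onto $x$ lies in $[0,1]^E$ and contains the incidence vector of every acyclic subset of $E$. Its *size* is its number of inequalities. It has *margin* $\delta\in(0,1]$ if

$$
\sum_{e\in C}(1-x_e)\ge\delta\qquad\text{for every }x\in\mathcal K\text{ and every directed cycle }C\subseteq E. \tag{1}
$$

The least size of a formulation on $E$ with margin $\delta$ is denoted by $r(E,\delta)$.

**Interpretation of the margin.** If $x$ is at $\ell_1$ distance less than $\delta$ from $\mathcal K$, then the edges with $x_e=1$ form a DAG. The margin is thus a tolerance to inexact solutions.

Lin et al. (2023) substitute $x_{ij}=\min(|A_{ij}|/\tau,1)$, where $A$ is the structural parameter and $\tau$ a threshold; their convention reverses all edges, which is immaterial. Suppose that an entry of a feasible $A$ closes a cycle whose other entries have magnitude at least $\tau$. Then (1) bounds its magnitude by $(1-\delta)\tau$.

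**The direct interpolation.** Split $V$ into $\lceil p/g\rceil$ groups of at most $g$ nodes. For every group $G$ and every edge, impose

$$
\lambda_{iG}-\lambda_{jG}+g(1-x_{ij})\ge \mathbb I(j\in G),\qquad 0\le x_{ij}\le 1. \tag{2}
$$

A DAG satisfies (2) when $-\lambda_{iG}$ counts the members of $G$ up to and including $i$ in a topological ordering. Summing (2) along a cycle that meets $G$ gives margin $1/g$. The case $g=1$ is the system of Yuan et al. (2019), and $g=p$ is MTZ.

**Prior information and partial ordering.** As in Lin et al. (2023), a partial ordering is a partition $\mathcal V_1\prec\cdots\prec\mathcal V_Q$ of $V$. An edge is permitted unless it leads from a later set to an earlier one. General zero restrictions correspond to an arbitrary $E\subseteq E_p$.

## 3 A Formulation with Provable Margin

We first take $E=E_p$. By adding nodes and fixing their edge variables at zero, we may assume that $p=2^h$ and $V=\{0,1\}^h$. Set

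$$
L:=2h+1,\quad \Delta:=\lceil 3072(L+1)\delta p\rceil,\quad M:=3p/\Delta,\quad W:=2L(L+1)\Delta,\quad K:=40h(L+1)^2 .
$$

If $\Delta>p$, then $p^3=O(\delta^2p^3h^2)$ and we simply use (2) with $g=1$. Assume from now on that $\Delta\le p$.

### 3.1 The proposed formulation

The formulation is built on a directed network. Its vertices are the nodes of $V$, together with *internal* vertices $(b,s,u)\in[W]\times\{0,\dots,2h\}\times\{0,1\}^h$. It has $(4h+2)Wp$ arcs:

- $v\to(b,0,v)$ and $(b,2h,v)\to v$, for $v\in V$ and $b\in[W]$;
- $(b,s,u)\to(b,s+1,u')$, whenever $u'$ arises from $u$ by dropping the first bit and appending a bit.

A *route* for the edge $(i,j)$ is specified by $b\in[W]$ and $\sigma\in\{0,1\}^h$. It starts at $i$, visits $(b,s,u_s)$ for $s=0,\dots,2h$, and ends at $j$. Here $u_s$ consists of bits $s+1,\dots,s+h$ of the concatenation $i\sigma j$. A route has $L$ internal vertices and $L+1$ arcs. Two routes *meet* if they share an internal vertex.

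Introduce variables $\phi_v$ for $v\in V$, write $d_{ij}:=\phi_j-\phi_i+M(1-x_{ij})$, and impose

$$
0\le x_e\le1,\qquad d_e\ge1/\Delta\qquad(e\in E_p). \tag{3}
$$

These constraints handle cycles of length at least $\Delta$.

Shorter cycles are handled by one further block of constraints for each power of two $\ell\le\Delta$. Each block has its own variables, and we suppress $\ell$ from their notation. The block uses $T:=256K\ell$ copies of the network and the set of *labels* $\mathcal Z:=[T]\times[\lceil\Delta/\ell\rceil]$.

Fix a route $P_e^c$ for each edge $e$ and copy $c\in[T]$, as supplied by Lemma 1 in Appendix A. Fix a label $z(v,k)$ for each $(v,k)\in V\times[K]$, as supplied by Lemma 2. These choices do not depend on the DAG. The variables of the block are:

- a length $w^c_{uu'}$ for each copy $c$ and arc $u\to u'$;
- a potential $\psi^z_u$ for each label $z$ and network vertex $u$;
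- a credit $\gamma_{vk}$ for each $(v,k)\in V\times[K]$.

Let $w^c(P)$ be the total length of a route $P$ in copy $c$. Put $\Gamma_v^z:=\sum_{k:\,z(v,k)=z}\gamma_{vk}$ for $v\in V$, and $\Gamma_u^z:=0$ for internal $u$. The constraints are

$$
0\le\gamma_{vk}\le1,\qquad \sum_{k}\gamma_{vk}\ge 3K/4\qquad (v\in V), \tag{4}
$$

$$
\psi^z_{u'}-\psi^z_u+w^c_{uu'}\ge\Gamma^z_{u'}\qquad\big(\text{arcs }u\to u',\ \text{labels }z=(c,g)\big), \tag{5}
$$

$$
\sum_{c=1}^T w^c(P^c_e)\le K/8+(L+1)\,T\,d_e\qquad(e\in E_p). \tag{6}
$$

### 3.2 Analysis of the formulation

**Proposition 1.** *For all $p\ge2$ and $\delta\in(0,1]$,*

$$
r(E_p,\delta)=O\big(p^2\log p+\delta^2p^3\log^9p\big).
$$

The saving over (2) arises as follows, with logarithms ignored. Both systems use about $\delta p$ potential functions, and (2) checks each of them on all $p^2$ edges. For a given DAG, however, only the $\delta p^2$ edges between nearby nodes in its ordering need a careful check. These edges are not known in advance, but a fixed network with $\delta p^2$ arcs can carry any such set.

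Some routes will collide. Lemma 1 shows that collisions can be resolved so that every edge loses only a few copies. Lemma 2 shows that a cycle of length about $\ell$ is detected in a constant fraction of the copies, which outweighs the losses of its edges.

*Proof of Proposition 1.*

**Size.** Since $|\mathcal Z|\le512K\Delta$, each block has $O(p^2+K\Delta\cdot hWp)=O(p^2+h^6\Delta^2p)$ inequalities. There are at most $h+1$ blocks. The bound follows from $\Delta^2=O(1+h^2\delta^2p^2)$ and $h^6=O(p)$.

**Margin.** Take a feasible point and a cycle $C$, and let $\sigma_C:=\sum_{e\in C}(1-x_e)$. Then $\sum_{e\in C}d_e=M\sigma_C$. If $|C|\ge\Delta$, (3) gives $\sigma_C\ge1/M\ge\delta$.

Otherwise use the block with $\ell\le|C|<2\ell$. In copy $c$, the routes of the edges of $C$ form a closed walk. Summing (5) along it gives, for every label $z=(c,g)$,

$$
\sum_{e\in C}w^c(P_e^c)\ \ge\ \sum_{v\text{ on }C}\Gamma_v^z\ \ge\ 0. \tag{7}
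$$

Choose a set $U$ of $\ell$ nodes on $C$. By Lemma 2(a), there are $3K\ell/4$ pairs in $U\times[K]$ whose labels lie in distinct copies. By (4), their credits sum to at least $3K\ell/4-K\ell/4=K\ell/2$. Summing (7) over the copies and applying (6) yields

$$
K\ell/2\ \le\ \sum_{e\in C}\sum_c w^c(P_e^c)\ \le\ K\ell/4+256K\ell(L+1)M\sigma_C .
$$

Hence $\sigma_C\ge\Delta/(3072(L+1)p)\ge\delta$.

**Feasibility of every DAG.** Let $x$ be the incidence vector of a DAG with topological ordering $\pi:V\to\{0,\dots,p-1\}$. Cut the ordering into *segments* according to the value of $\lfloor\pi_v/\Delta\rfloor$, and set

$$
\phi_v:=\pi_v/\Delta+\lfloor\pi_v/\Delta\rfloor\in[0,2p/\Delta].
$$

Let $H$ consist of the edges of the DAG that lie within a segment. For $e=(i,j)\in H$ we have $d_e=D_e/\Delta$, where $D_e:=\pi_j-\pi_i\ge1$. Every other edge of the DAG has $d_e\ge1$, and every non-edge has $d_e\ge M-2p/\Delta\ge1$. Thus (3) holds.

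Now fix a block. Apply Lemma 2(b) to each segment, and set $\gamma_{vk}=1$ for the selected pairs and $0$ for the rest. Then (4) holds, and each label is selected at most once per segment.

Apply Lemma 1 to obtain $H_1,\dots,H_T\subseteq H$. In copy $c$, give length $0$ to the arcs of the routes $P_e^c$ with $e\in H_c$, and length $1$ to all other arcs.

For $z=(c,g)$ and $v\in V$, let $\psi_v^z=1$ if $z$ is selected by $v$ or by an earlier node of its segment, and $\psi_v^z=0$ otherwise. For $e=(i,j)\in H_c$, give the internal vertices of $P_e^c$ the potential $\psi_i^z$. This is consistent because these routes do not meet. All other internal vertices get potential $0$.

We have $0\le\Gamma_u^z\le\psi_u^z\le1$ for every vertex $u$, so (5) holds on arcs of length $1$. On the route of $(i,j)\in H_c$, every arc but the last satisfies (5) with equality. The last arc requires $\psi_j^z-\psi_i^z\ge\Gamma_j^z$. This holds because $i$ precedes $j$ in the same segment, where $z$ is selected at most once.

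Finally, (6) holds for $e\notin H$, since its left side is at most $(L+1)T$ and $d_e\ge1$. For $e\in H$, Lemma 1(b) bounds the left side by

$$
(L+1)^2\big(5h+2TLD_e/W\big)=K/8+(L+1)T\,d_e. \qquad\blacksquare
$$

*Remark 1.* Routing through a random intermediate address is due to Valiant and Brebner (1981); see Zuzic et al. (2023) for the use of a few random routes fixed in advance. Using expansion to let every item keep most of its copies goes back to Upfal and Wigderson (1987). Goemans (2015) used sorting networks to formulate the permutahedron.

## 4 A Nearly Matching Lower Bound

Let $\mathcal T(E)$ be the set of directed triangles contained in $E$.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that, for all $p\ge2$, $E\subseteq E_p$ and $\delta\in(0,1]$,*

$$
r(E,\delta)\ \ge\ \max\Big\{|E|,\ \frac{c_0\,\delta^2\,|\mathcal T(E)|}{\log^7p}\Big\}.
$$

*The bound holds even if (1) is required only for triangles.*

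The proof places the nodes at random positions on a circle with about $1/\delta$ points. It relies on three lemmas from Appendix B. After discarding about $\delta^{-2}$ triangles per inequality, Lemma 3 splits the slack of each remaining triangle into three edge shares and a residual. Lemma 4 shows that the mean share of an edge depends little on the position of the third node. Lemma 5 shows that the mean residual depends little on the relative positions of the three nodes.

The errors in Lemmas 4 and 5 are essentially multiplicative, so they can be carried across scales. The shares must then grow by about $\delta$ per step around the circle, which is incompatible with their being bounded. Hence no triangle can remain.

*Proof of Proposition 2.* Consider a formulation of size $r$ that satisfies (1) for all triangles in $\mathcal T:=\mathcal T(E)$.

**Preliminaries.** On the solution space of the equations, the $r$ slacks determine $x$, since otherwise $\mathcal K$ would contain a line. As $\mathcal K$ contains $0$ and all unit vectors, $r\ge|E|$.

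Because $|\mathcal T|\le p|E|$, this settles the cases $p<800$ and $\delta<1/p$. The case $r>p^3$ is trivial. In the remaining case, set

$$
J:=\lceil\log_4(100/\delta)\rceil,\qquad N:=2\cdot4^J\le 800/\delta\le p^2,\qquad \epsilon:=\frac1{12J},\qquad\zeta:=\frac{\delta}{100}. \tag{8}
$$

**Factorization.** For $\theta\in\{0,\dots,N-1\}^V$, the permitted edges with $\theta_i<\theta_j$ form a DAG. Its slack in (1) at a triangle $t$ is

$$
S_t(\theta):=\#\{(i,j)\in t:\theta_i\ge\theta_j\}-\delta\ \in[0,3].
$$

Fix a feasible lift of each such DAG. Let $a_1(\theta),\dots,a_r(\theta)$ be its slacks in the formulation, and let $a_0:=1$. By Farkas' lemma, as in Yannakakis (1991), there are $b_l(t)\ge0$ with

$$
S_t(\theta)=\sum_{l=0}^r a_l(\theta)\,b_l(t). \tag{9}
$$

If $a_l\equiv0$, put $b_l:=0$. Otherwise rescale the term so that $\max_\theta a_l=1$. Then $0\le a_l\le1$ and $0\le b_l\le3$.

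Lemma 3 gives a set $\Omega\subseteq\mathcal T$ with $|\mathcal T\setminus\Omega|=O(rN^2\log^7p)$, and a decomposition into nonnegative terms

$$
S_t(\theta)=\sum_{e\in t}F_{e,t}(\theta)+R_t(\theta)\qquad(t\in\Omega). \tag{10}
$$

It suffices to show that $\Omega$ is empty. Suppose that it is not.

**Averaging.** Let $\theta$ be uniform. Independently, choose $t\in\Omega$ uniformly, and write it as $i\to j\to k\to i$ from a uniformly chosen starting node. For $\alpha,\beta\in\mathbb Z_N$, let $\mathbb E_{\alpha,\beta}$ denote expectation given $\theta_j-\theta_i=\alpha$ and $\theta_k-\theta_j=\beta$ modulo $N$. With $F:=F_{(i,j),t}(\theta)$, define

$$
f(\alpha,\beta):=\mathbb E_{\alpha,\beta}F,\qquad \rho(\alpha,\beta):=\mathbb E_{\alpha,\beta}R_t,\qquad u_D:=\min_\beta f(D,\beta)\in[0,3].
$$

By rotation symmetry, the shares of $(j,k)$ and $(k,i)$ have means $f(\beta,-\alpha-\beta)$ and $f(-\alpha-\beta,\alpha)$ under $\mathbb E_{\alpha,\beta}$.

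Lemma 4 states that if $G\in\{F,1-F\}$ is almost surely nonnegative under $\mathbb E_{\alpha,\beta}$, then

$$
\mathbb E_{\alpha,\beta'}G\ge(1-3\epsilon)\,\mathbb E_{\alpha,\beta}G-3\zeta\qquad\text{for all }\beta'. \tag{11}
$$

Lemma 5 states that

$$
\rho(\alpha',\beta')\le\tfrac32\,\rho(\alpha,\beta)+\zeta\qquad\text{for all }\alpha,\beta,\alpha',\beta'. \tag{12}
$$

**Growth across scales.** If the three differences along $t$ have representatives in $\{1,\dots,N-1\}$ summing to $mN$, then $S_t=m-\delta$. Let $1\le D\le N/8$ and $\rho_D:=\rho(-2D,D)$.

For the differences $(-2D,D,D)$ we have $S_t=1-\delta$. By (10),

$$
1-F=F_{(j,k),t}+F_{(k,i),t}+R_t+\delta\ \ge 0 .
$$

Taking expectations and applying (11) to $1-F$ gives, for every $\beta$,

$$
1-f(-2D,\beta)\ge(1-3\epsilon)(2u_D+\rho_D+\delta)-3\zeta. \tag{13}
$$

For the differences $(4D,-2D,-2D)$ we have $S_t=2-\delta$. Using (12), (13) and $1-3\epsilon\ge3/4$,

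$$
\begin{aligned}
f(4D,-2D)&=[1-f(-2D,-2D)]+[1-f(-2D,4D)]-\rho(4D,-2D)-\delta\\
&\ge 4(1-3\epsilon)u_D+\delta/2-7\zeta .
\end{aligned}
$$

Applying (11) to $F$ now yields

$$
u_{4D}\ \ge\ 4(1-3\epsilon)^2u_D+\delta/4 .
$$

Iterate over $D=1,4,\dots,4^{J-1}$. Since $(1-3\epsilon)^{2J}\ge1/2$, we obtain $u_{4^J}\ge4^J\delta/32>3$, a contradiction. $\blacksquare$

## 5 The Value of Prior Information

**Corollary 1.** *Let $E$ be given by a partial ordering of $p\ge2$ nodes into sets of sizes $n_1,\dots,n_Q$. There are absolute constants $c_1,C_1>0$ such that, for every $\delta\in(0,1]$,*

$$
c_1\Big(p^2+\frac{\delta^2}{\log^7p}\sum_q n_q^3\Big)\ \le\ r(E,\delta)\ \le\ C_1\Big(p^2\log p+\delta^2\log^9p\sum_q n_q^3\Big).
$$

*Proof.* Every permitted cycle lies within one set. For the upper bound, apply Proposition 1 to each set with at least two nodes, and impose only $0\le x_e\le1$ on the remaining edges. For the lower bound, apply Proposition 2 with $|E|\ge\binom p2$ and

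$$
|\mathcal T(E)|=\tfrac13\sum_q n_q(n_q-1)(n_q-2)\ge\tfrac13\sum_q n_q^3-p^2. \qquad\blacksquare
$$

Consider $Q$ sets of equal size, and ignore polylogarithmic factors. Margin one then costs $p^2+p^3/Q^2$ inequalities, and the best margin at quadratic size is $\min\{1,Q/\sqrt p\}$.

*Remark 2.* The synthetic experiments of Lin et al. (2023) reveal between 10% and 50% of the non-edges. Suppose that each non-edge of a fixed DAG is revealed independently with probability $\alpha$. Every triangle then stays permitted with probability at least $(1-\alpha)^3$. By Proposition 2, the expected value of $r(E,\delta)$ is $\Omega\big((1-\alpha)^3\delta^2p^3/\log^7p\big)$ for $p\ge3$. For fixed $\alpha<1$ and constant margin, such information leaves the expected size nearly cubic.

## 6 Conclusion

Up to polylogarithmic factors, a linear formulation that admits all DAGs and has margin $\delta$ needs $p^2+\delta^2p^3$ inequalities, and that many suffice. The constraints used by Lin et al. (2023) are therefore nearly optimal at margin one in the absence of prior information. At nearly quadratic size, the MTZ margin can be improved polynomially, to about $p^{-1/2}$ and no further.

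The results concern the number of inequalities. The construction has large constants, its routes and labels are obtained by the probabilistic method, and we claim no running-time gain for a particular solver. The lower bound does not cover nonlinear constraints, cuts generated on demand, or systems required to admit only sparse DAGs. Finding explicit routes and closing the logarithmic gap remain open.

## Appendix A: Existence of Routes and Labels

We use the notation of Section 3 and fix one block.

**Lemma 1.** *There are routes $P_e^c$, for $e\in E_p$ and $c\in[T]$, with the following property. For every ordering $\pi$ and every set $H$ of edges $e=(i,j)$ with $D_e:=\pi_j-\pi_i>0$, there are $H_1,\dots,H_T\subseteq H$ such that*

*(a) for each $c$, no two routes $P_e^c$ with $e\in H_c$ meet;*

*(b) each $e\in H$ is absent from at most $(L+1)(5h+2TLD_e/W)$ of the sets $H_c$.*

*Proof.* **One random route.** Fix arbitrary routes for a set of edges with in-degrees and out-degrees at most $D$. We claim that a uniformly random route for $(i,j)$ meets one of them with probability at most $LD/W$.

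At a stage $s\le h$, the vertex of the random route is uniform over $W2^s$ possibilities. A fixed route can use one of these only if its starting node shares its last $h-s$ bits with $i$. There are at most $D2^s$ such routes, so the collision probability at this stage is at most $D/W$. The stages $s\ge h$ are symmetric, with end nodes in place of starting nodes. The claim follows by a union bound.

**Fixing all routes.** Call a sequence $(e_1,D_1),\dots,(e_n,D_n)$ *admissible* if the edges are distinct, each $D_m\in[p]$, and $\{e_1,\dots,e_{m-1}\}$ has in-degrees and out-degrees at most $D_m$ for every $m$. Choose all routes independently and uniformly. Let $X$ count the pairs $(m,c)$ for which $P_{e_m}^c$ meets some $P_{e_{m'}}^c$ with $m'<m$.

Revealing the routes in order and using the claim gives

$$
\mathbb E\,2^X\le\exp\Big(\sum_mTLD_m/W\Big)\le 2^{\sum_m2TLD_m/W}.
$$

By Markov's inequality,

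$$
X\le\sum_{m=1}^n\big(5h+2TLD_m/W\big) \tag{14}
$$

fails with probability at most $p^{-5n}$. There are at most $p^{3n}$ admissible sequences of length $n$, and $\sum_{n\ge1}p^{-2n}<1$. Hence we can fix routes for which (14) holds for every admissible sequence.

**Resolving collisions.** Take a nonempty $H'\subseteq H$ and sort it by increasing $D_e$. The resulting sequence of pairs $(e,D_e)$ is admissible, because edges with $D_e\le D$ have degrees at most $D$. Call $(e,c)$ a *conflict* if $e\in H'$ and $P_e^c$ meets $P_{e'}^c$ for another $e'\in H'$.

Within a copy, the routes not counted by $X$ do not meet one another. Each counted route therefore meets at most $L$ uncounted ones. So there are at most $(L+1)X$ conflicts. By (14), some $e\in H'$ has at most $(L+1)(5h+2TLD_e/W)$ of them.

Start from $H'=H$. Put such an $e$ into every $H_c$ for which $(e,c)$ is not a conflict, remove $e$ from $H'$, and repeat. This gives (b). Of any two edges in $H_c$, the one removed first had no conflict in copy $c$ while the other was still present. This gives (a). $\blacksquare$

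**Lemma 2.** *There is a map $z:V\times[K]\to\mathcal Z$ such that, for every $U\subseteq V$,*

*(a) if $|U|=\ell$, the labels of $U\times[K]$ have at least $3K\ell/4$ distinct first coordinates;*

*(b) if $|U|\le\Delta$, one can select $3K/4$ pairs $(v,k)$ for each $v\in U$ so that all selected pairs have distinct labels.*

*Proof.* Choose the labels independently and uniformly, and reveal those of $U\times[K]$ one at a time. In (a), a first coordinate repeats an earlier one with conditional probability at most $K\ell/T=1/256$. In (b), a label repeats an earlier one with conditional probability at most $K\Delta/|\mathcal Z|\le1/256$.

In either case, more than $K|U|/4$ repetitions occur with probability at most $2^{K|U|}256^{-K|U|/4}=2^{-K|U|}$. Since $2\sum_{n\ge1}(p2^{-K})^n<1$, some map avoids all these events.

This map satisfies (a). It also gives every set $U$ of at most $\Delta$ nodes at least $3K|U|/4$ distinct labels. Hall's theorem, applied with $3K/4$ clones of each node, gives (b). $\blacksquare$

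## Appendix B: Lemmas for the Lower Bound

We work in the setting of (8) and (9), so that $p\ge800$, $\delta\ge1/p$ and $|E|\le r\le p^3$. Put

$$
\kappa:=p^{-10},\qquad \nu:=2\lceil10\log p\rceil,
$$

$$
m_1:=4\cdot40^6N(3\nu)^2,\qquad m_2:=4\cdot40^6N^2(3\nu)^3,\qquad m_3:=5N\nu/\epsilon^2 .
$$

For $\Omega\subseteq\mathcal T$, let $\Omega_e:=\{t\in\Omega:e\in t\}$, and note that $|\Omega_e|\le p$. A nonnegative vector $b$ on $\Omega$ is *light* if $\|b\|_1<\kappa$. It is *spread* if

$$
\sum_{t\in\Omega_e}b(t)\le\frac{\|b\|_1}{m_1}\ \text{ for all }e,\qquad b(t)\le\frac{\|b\|_1}{m_2}\ \text{ for all }t .
$$

For a matrix $U$, let $\Pi(U):=U(U^\top U+\kappa^2I)^{-1}U^\top$. Its diagonal entries are the ridge leverage scores of $U$.

Two standard devices are used below. The determinant potential for leverage scores appears, for example, in Cohen et al. (2016). Sampling in $\ell_1$ by symmetrization and contraction follows Talagrand (1990) and Cohen and Peng (2015).

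**Lemma 3.** *There are a set $\Omega\subseteq\mathcal T$ with $|\mathcal T\setminus\Omega|=O(rN^2\log^7p)$, matrices $U_e$ and vectors $b_l'$, none depending on $\theta$, and a decomposition (10) into nonnegative terms, such that:*

*(a) $U_e$ has rows indexed by $\Omega_e$ and at most $r+2$ columns, and every diagonal entry of $\Pi(U_e)$ is at most $1/m_3$;*

*(b) for every $\theta$, both $(F_{e,t})_{t\in\Omega_e}$ and $(1-F_{e,t})_{t\in\Omega_e}$ have the form $U_ey$ with $\|y\|_\infty\le1$;*

*(c) $R_t=\sum_la_l\,b'_l(t)$, where $0\le b_l'\le3$ and each $b_l'$ is light or spread.*

*Proof.* Start with $\Omega=\mathcal T$ and $b'_l=b_l$, and let each $U_e$ be a single column of ones. To *delete* a triangle means to remove it from $\Omega$, together with the corresponding coordinates of the $b'_l$ and rows of the $U_e$. Apply the following steps as long as any of them is possible.

1. If $b'_l$ is not light and has more than a $1/m_1$ fraction of its mass on some $\Omega_e$, append its restriction to $\Omega_e$ as a new column of $U_e$. Then set those entries of $b_l'$ to zero.
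2. If $b'_l$ is not light and has more than a $1/m_2$ fraction of its mass on one triangle, delete that triangle.
3. If $\Pi(U_e)_{tt}>1/m_3$ for some $e$ and $t$, delete $t$.

The mass of $b'_l$ starts at no more than $3p^3$ and never increases. Steps 1 and 2 multiply it by at most $1-1/m_1$ and $1-1/m_2$, respectively, and are applied only while it is at least $\kappa$. In total they occur $O(rm_1\log p)$ and $O(rm_2\log p)$ times.

To count step 3, consider

$$
\Phi:=\sum_e\ln\det\big(I+\kappa^{-2}U_e^\top U_e\big)\ge0 .
$$

Initially $\Phi=O(|E|\log p)$. We use the rank-one determinant formula, together with $\det(I+B^\top B)=\det(I+BB^\top)$. Appending a column $y$ raises $\Phi$ by at most $\ln(1+\|y\|_2^2/\kappa^2)=O(\log p)$. Removing row $t$ from $U_e$ multiplies its determinant by $1-\Pi(U_e)_{tt}$. Thus no deletion raises $\Phi$, and step 3 lowers it by at least $1/m_3$.

Since $|E|\le r$, step 3 occurs $O(rm_1m_3\log^2p)$ times. As $m_1=O(N\log^2p)$, $m_2=O(N^2\log^3p)$ and $m_3=O(N\log^3p)$, the process stops after $O(rN^2\log^7p)$ deletions.

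Each $l$ contributes at most one column to a given $U_e$. Define $(F_{e,t})_{t\in\Omega_e}$ as the sum of the appended columns, each multiplied by its $a_l(\theta)$, and define $R_t$ as in (c). Every term of (9) with $t\in\Omega$ is assigned exactly once, which gives (10) and (b). The stopping rule gives (a) and (c). $\blacksquare$

In the next two lemmas, $\Omega$ is assumed to be nonempty.

**Lemma 4.** *If $G\in\{F,1-F\}$ is almost surely nonnegative under $\mathbb E_{\alpha,\beta}$, then (11) holds.*

*Proof.* **A uniform sampling bound.** Fix $e$ with $\Omega_e\ne\emptyset$. Let $\Pi:=\Pi(U_e)$ and

$$
\mathcal B:=\{v=U_ey:\ \|y\|_\infty\le1,\ \|v\|_\infty\le3\}.
$$

Let $\xi_t$, $t\in\Omega_e$, be independent, each equal to $N-1$ with probability $1/N$ and to $-1$ otherwise. We claim that, for every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$,

$$
\mathbb E\sup_{v\in\mathcal B}\Big[\sum_t\xi_t\,\varphi(v_t)-\epsilon\|v\|_1\Big]\le\zeta. \tag{15}
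$$

By Jensen's inequality, the left side does not decrease when $\xi$ is replaced by $\eta:=\xi-\xi'$, where $\xi'$ is an independent copy. The $\eta_t$ are independent and symmetric, with $|\eta_t|\le N$ and variance at most $2N$.

Next we remove $\varphi$, one coordinate at a time, by the contraction argument of Ledoux and Talagrand (1991). Condition on $|\eta_t|$ and on the other coordinates, and collect all other terms in $g(v)$. Averaging over the sign of $\eta_t$ gives

$$
\tfrac12\sup_{v,v'}\big[g(v)+g(v')+|\eta_t|(\varphi(v_t)-\varphi(v'_t))\big]\le\tfrac12\sup_{v,v'}\big[g(v)+g(v')+|\eta_t|(v_t-v'_t)\big],
$$

by the Lipschitz property and the symmetry between $v$ and $v'$. The right side is the same average with $v_t$ in place of $\varphi(v_t)$. It therefore suffices to bound $\mathbb E\sup_{v\in\mathcal B}[\langle\eta,v\rangle-\epsilon\|v\|_1]$.

The singular values of $(I-\Pi)U_e$ have the form $s\kappa^2/(s^2+\kappa^2)\le\kappa/2$. Hence, for $v\in\mathcal B$,

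$$
\langle\eta,v\rangle\le\|\Pi\eta\|_\infty\|v\|_1+N\sqrt p\cdot\tfrac\kappa2\sqrt{r+2}\le\|\Pi\eta\|_\infty\|v\|_1+p^{-6}.
$$

Since $0\preceq\Pi\preceq I$ and its diagonal entries are at most $1/m_3$, we have $|\Pi_{tt'}|\le1/m_3$ and $\sum_{t'}\Pi_{tt'}^2\le1/m_3$. So $(\Pi\eta)_t$ is a sum of independent centered terms bounded by $N/m_3$, with total variance at most $2N/m_3$. Bernstein's inequality gives

$$
\mathbb P\big(\|\Pi\eta\|_\infty>\epsilon\big)\le2p\exp\big(-\epsilon^2m_3/(5N)\big)\le2p^{-19}.
$$

On this exceptional event, $\langle\eta,v\rangle\le3Np\le3p^3$. The expectation is thus at most $p^{-6}+6p^{-16}\le\zeta$, which proves (15).

**Back to the proof of Lemma 4.** Let $\mathbb E_\alpha$ denote expectation given only $\theta_j-\theta_i=\alpha$, and fix $\beta''\in\mathbb Z_N$. For $e=(i,j)$, the triangles $t\in\Omega_e$ have distinct third nodes $k$. Given $\theta_i$ and $\theta_j$, the variables

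$$
\xi_t:=N\,\mathbb I(\theta_k-\theta_j=\beta'')-1
$$

therefore have the law used in (15). By Lemma 3(b) and $0\le F\le3$, the vector of values of $G$ on $\Omega_e$ always lies in $\mathcal B$.

Sum (15) over the at most $3|\Omega|$ edges with $\Omega_e\ne\emptyset$, and divide by $3|\Omega|$. Using both $\varphi$ and $-\varphi$, we obtain

$$
\big|\mathbb E_{\alpha,\beta''}\varphi(G)-\mathbb E_\alpha\varphi(G)\big|\le\epsilon\,\mathbb E_\alpha|G|+\zeta .
$$

Taking $\varphi=|\cdot|$ and $\beta''=\beta$, where $G$ is nonnegative, gives

$$
(1-\epsilon)\,\mathbb E_\alpha|G|\le\mathbb E_{\alpha,\beta}G+\zeta.
$$

Taking $\varphi$ to be the identity, at both $\beta$ and $\beta'$, gives

$$
\mathbb E_{\alpha,\beta'}G\ge\mathbb E_{\alpha,\beta}G-2\epsilon\,\mathbb E_\alpha|G|-2\zeta.
$$

Since $2\epsilon/(1-\epsilon)\le3\epsilon\le1$, these two bounds imply (11). $\blacksquare$

**Lemma 5.** *Inequality (12) holds.*

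*Proof.* Fix $\alpha,\beta$. Let $Y_t$ be $N^2/3$ times the number of rotations $(i,j,k)$ of $t$ with $\theta_j-\theta_i=\alpha$ and $\theta_k-\theta_j=\beta$. Then $0\le Y_t\le N^2$. Given the positions of a set of nodes, the mean of $Y_t$ equals $1$ if the set contains at most one node of $t$, and is at most $N$ if it contains exactly two.

**Concentration.** Let $\mu$ be a spread probability vector on $\Omega$, and put $Z:=\sum_t\mu_tY_t$. Expand the even moment $\mathbb E(Z-1)^\nu$ as a sum over tuples $(t_1,\dots,t_\nu)$. The term of a tuple is bounded in absolute value by its *weight*

$$
\prod_s\mu_{t_s}\cdot\mathbb E\prod_s(Y_{t_s}+1),
$$

which is invariant under reordering. The term vanishes unless every $t_s$ has at least two nodes in the union of the other entries. Call a tuple with this property *linked*.

Call position $s$ *late* if $t_s$ has at least two nodes in $t_1\cup\dots\cup t_{s-1}$. In a linked tuple, two nodes of each entry are covered by at most two other entries. Under a random reordering, each entry is therefore late with probability at least $1/3$. Consequently, at least $\nu/6$ positions are late with probability at least $1/5$. The total weight of linked tuples is thus at most five times that of tuples with at least $\nu/6$ late positions.

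Condition on the positions of any set of at most $3\nu$ nodes. Sum the conditional means of $\mu_t(Y_t+1)$ over the triangles with at least two nodes in the set. Because $\mu$ is spread, this sum is at most

$$
\frac{2N(3\nu)^2}{m_1}+\frac{2N^2(3\nu)^3}{m_2}=40^{-6}.
$$

The corresponding sum over the other triangles is at most $2$.

Now fix the set of late positions, for which there are at most $2^\nu$ choices, and sum out $t_\nu,t_{\nu-1},\dots,t_1$ in turn. This gives

$$
\mathbb E(Z-1)^\nu\le5\cdot2^\nu\cdot2^\nu\cdot40^{-\nu}=5\cdot10^{-\nu}.
$$

By Markov's inequality, $\mathbb P(|Z-1|>1/5)\le5\cdot2^{-\nu}\le5p^{-20}$.

Let $Z'$ be defined in the same way from $(\alpha',\beta')$. Then $Z'\le\frac32Z$ outside an event of probability at most $10p^{-20}$, and $Z'\le p^4$ always.

**Summing over $l$.** For $b_l'\ne0$, take $\mu=b'_l/\|b'_l\|_1$. Term $l$ contributes $\|b_l'\|_1\,\mathbb E[a_lZ]/|\Omega|$ to $\rho(\alpha,\beta)$, and the same expression with $Z'$ to $\rho(\alpha',\beta')$.

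If $b'_l$ is light, the second contribution is at most $\kappa$, since $\mathbb EZ'=1$. If $b_l'$ is spread, the second contribution exceeds $3/2$ times the first by at most $3p^3\cdot p^4\cdot10p^{-20}$. The total excess is at most $(r+1)(p^{-10}+30p^{-13})\le\zeta$. $\blacksquare$
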